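# A Note on Routing Matched Pairs in the Boolean Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every constant $K$ there is a matching of comparable strings, between two levels of the $n$-dimensional Boolean lattice, whose pairs cannot be joined by paths at most $K$ times longer than shortest without congestion $2^{\Omega(n)}$. This holds even if the paths need not be monotone. In the worst case, polynomial congestion requires $K=\Omega(\log n)$.

## 1 Introduction

Goldreich, Goldwasser and Ron [6] reduced the analysis of their monotonicity tester to a conjecture on disjoint paths, which was then proved by Lehman and Ron [8]. Suppose that $m$ strings in one level of $\{0,1\}^n$ are matched to $m$ strings lying $\ell$ levels higher, and that matched strings are comparable. The conclusion is that the two sets are joined by $m$ vertex-disjoint monotone paths.

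These paths may pair up the strings in a new way. An example of Kleitman, given in [6, Sec. 4], shows that this is sometimes necessary: its eight matched pairs have only seven intermediate vertices between them. The example leaves room for an approximate version of the conjecture. One might hope to respect the matching by letting $\mathrm{poly}(n)$ paths share a vertex, or by also allowing *stretch* $K$, that is, arbitrary hypercube paths of length at most $K\ell$.

We show that the two relaxations together do not suffice for any constant $K$. There is an absolute constant $A$ such that, for all integers $K\ge1$, $\ell\ge2$ and $n\ge A^K\ell$, some matching as above forces every routing of stretch $K$ to send at least

$$\tfrac12\,(n/\ell)^{\ell/A^K}$$

paths through one vertex (Theorem 1). In particular:

- For each constant stretch, the worst-case vertex and edge congestion is $2^{\Omega(n)}$.
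- For each fixed $0<\epsilon<1$ and large $n$, vertex congestion $\frac12 2^{n^{1-\epsilon}}$ can be forced even at stretch $\Omega(\epsilon\log n)$.
- Already for $\ell=2$, constant vertex congestion can require stretch $\Omega(\log\log n)$.

For fixed $K$ the bound is optimal up to the constant in the exponent. We make no attempt to optimize $A$, which is very large.

The closest earlier work is that of Briët, Chakraborty, García-Soriano and Matsliah [1]. Answering a question from [8], they constructed pairs of which only about a $1/\sqrt n$ fraction can be joined by edge-disjoint monotone paths. They deduced that routing a permutation of the hypercube along shortest paths can require edge congestion $n^{1/2-\delta}$, for any $\delta>0$. This strengthened Lubiw's counterexample [9] to the shortest-path form of Szymanski's conjecture, and it is the best earlier bound we know of. Our matchings extend to permutations, so we raise this bound to $2^{\Omega(n)}$ and extend it from shortest paths to any constant stretch.

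On the positive side, Chakrabarty and Seshadhri [3] strengthened the Lehman–Ron theorem, again with paths that may change the matching. Valiant and Brebner [10] route any permutation with polynomial congestion, but their paths can have length of order $n$ even when the endpoints are close.

Our construction is built from *locks*. A lock reads linear forms of a string and uses their values to decide where the string differs from its partner. This adapts the standard use of a Hamming-code syndrome as a pointer to a coordinate. The forms are arranged along an expander, so that a path to the partner must either visit a very rare state or make $\Omega(\ell)$ extra steps. We then nest $O(K)$ tiers of locks, in such a way that no extra step helps with two tiers.

## 2 Preliminaries

Let $Q_n$ be the undirected hypercube on $\{0,1\}^n$. We write $|x|$ for the number of ones in $x$, and $<$ for the coordinatewise order. Logarithms are to base 2 unless marked otherwise.

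**Definition 1** *An* $\ell$-matching *in $Q_n$ is a nonempty set $P$ of pairs $(x,y)$ with $x<y$ and $|y|-|x|=\ell$, in which the lower ends are distinct and the upper ends are distinct. It is* leveled *if all lower ends have the same weight. A set $B$ of vertices is a* $T$-barrier *for $P$ if, for every $(x,y)\in P$, every walk from $x$ to $y$ with at most $T$ edges visits $B$.*

Leveled matchings are exactly the instances of Conjecture 1 in [6]. A *routing of stretch $K$* joins each pair by a path with at most $K\ell$ edges. Its vertex (edge) *congestion* is the largest number of paths that use one vertex (edge).

If $B$ is a $K\ell$-barrier, then every routing of stretch $K$ has vertex congestion at least $|P|/|B|$ and edge congestion at least $|P|/(n|B|)$. The same holds if each pair may split a unit of flow among such paths. Moreover, at most $|B|$ pairs can be joined by vertex-disjoint paths of this length, and at most $n|B|$ by edge-disjoint ones.

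We use three standard facts.

1. *Hoeffding's inequality* [5]. An average of $q$ independent random variables in $[0,1]$ falls at least $\gamma$ below its mean with probability at most $\exp(-2\gamma^2q)$.

2. *Symmetric chains* [2]. The set $\{0,1\}^b$ can be partitioned into $\binom{b}{\lfloor b/2\rfloor}\le 2^b/\sqrt b$ chains, each of which climbs one level at a time. Counting along the chains shows that the weight of a uniform $b$-bit string has any given residue modulo $q$ with probability at most $1/q+1/\sqrt b$.

3. *Expanders.* There is a constant $C_0$ such that for every $k\ge1$ there is a symmetric $k\times k$ matrix of nonnegative integers, with row sums $C_0$, whose operator norm on vectors of sum zero is at most $C_0/2$. (Take constant-degree expanders of every size [4, Sec. 2], add loops, and take a fixed power; see also [7].)

Throughout, $\gamma\stackrel{\rm def}{=}1/1000$, and $C$ is a fixed multiple of $C_0$ with $C\ge 8/\gamma^2$.

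## 3 The Construction

We begin with a single lock. Its parameters are positive integers $k,d,w$, where $d$ is a multiple of $C$ and $kw\ge2$.

Multiply the matrix of Fact 3 by $d/C_0$, and view the result as the adjacency matrix of a directed multigraph on $[k]$. This graph has $kd$ arcs. Each arc, including each loop, has two distinct *ends*. There are $2d$ ends at each vertex $i$, which we label $(i,1),\dots,(i,2d)$. An *option* is a vector $g\in\{0,1\}^{2d}$.

The input to the lock is an array $W=(W_{i,g})$ over $\mathbb Z_{2w}$, with one entry for each vertex $i$ and option $g$. The *state* $a(W)$ has one coordinate for each arc. If the arc $e$ has ends $(i,c)$ and $(i',c')$, then

$$a_e(W)\stackrel{\rm def}{=}\sum_g g_c\,W_{i,g}+\sum_g g_{c'}\,W_{i',g}\pmod{2w}.$$

When $g$ is the $c$-th unit vector, adding 1 to $W_{i,g}$ adds 1 to $a_e$ and changes no other coordinate. So $W\mapsto a(W)$ is a surjective homomorphism, and a uniform array has a uniform state.

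Let $U\stackrel{\rm def}{=}\{0,\dots,w-1\}\subset\mathbb Z_{2w}$, and let $\chi$ be its indicator function. A state $a$ *selects* one option $g^i$ at each vertex $i$: the $c$-th bit of $g^i$ is $\chi(a_e)$, where $e$ is the arc with end $(i,c)$. We call the entries $(i,g^i)$ *selected*.

Suppose that $W$ has state $a$, and that we add $u_i$ to the selected entry $(i,g^i)$ for each $i$. Then the coordinate of an arc $e$ from $i$ to $i'$ becomes

$$a_e+\chi(a_e)\cdot(u_i+u_{i'}).\tag{1}$$

If all the $u_i$ equal $w$, the state is therefore unchanged. In general, the value (1) lies in $J(u_i+u_{i'})$, where

$$J(v)\stackrel{\rm def}{=}(U+v)\cup(\mathbb Z_{2w}\setminus U).$$

Let dist denote distance on the cycle $\mathbb Z_{2w}$. For $u\in\mathbb Z_{2w}^k$ and a state $a$, define

$$\Phi(u)\stackrel{\rm def}{=}\frac1k\sum_{i}\cos\frac{\pi u_i}{w},\qquad
\Psi(u,a)\stackrel{\rm def}{=}\frac1{kdw}\sum_{e=(i,i')}\mathrm{dist}\big(a_e,\,J(u_i+u_{i'})\big).$$

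We say that $u$ is *balanced* if $|\Phi(u)|\le\pi/4$. We say that $a$ is *jammed* if $\Psi(u,a)\le\gamma$ for some balanced $u$.

**Lemma 1** *At most a $2^{-8kd/C}$ fraction of the states are jammed.*

**Proof:** We need two claims.

**Claim 1:** *If $u$ is balanced and $a$ is uniform, then $\mathrm E[\Psi(u,a)]\ge4\gamma$.*

**Claim 2:** *There is a set $V$ of at most $2000^k$ balanced vectors such that every jammed state $a$ satisfies $\Psi(\hat u,a)\le3\gamma$ for some $\hat u\in V$.*

**Proof of Claim 1:** Fix $v\in\mathbb Z_{2w}$ and let $\rho=\mathrm{dist}(v,0)$. The complement of $J(v)$ is $U\setminus(U+v)$, which consists of $\rho$ consecutive residues. Their distances from $J(v)$ add up to $\sum_{t=1}^{\rho}\min(t,\rho+1-t)\ge\rho^2/4$. Since $1-\cos\theta\le\theta^2/2$, we get

$$\frac1w\,\mathrm E\big[\mathrm{dist}(a_e,J(v))\big]\ \ge\ \frac{\rho^2}{8w^2}\ \ge\ \frac{1-\cos(\pi v/w)}{4\pi^2}.\tag{2}$$

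Let $f_i=\exp(\sqrt{-1}\,\pi u_i/w)$, and write $f_i=\mu+h_i$, where $\mu$ is the average of the $f_i$. Then $\mathrm{Re}\,\mu=\Phi(u)$, $\sum_i h_i=0$, and $\frac1k\sum_i|h_i|^2=1-|\mu|^2$. By regularity,

$$\frac1{kd}\sum_{e=(i,i')}f_if_{i'}=\mu^2+\frac1{kd}\sum_{e=(i,i')}h_ih_{i'}.$$

By Fact 3, the last term has absolute value at most $(1-|\mu|^2)/2$. Also $\mathrm{Re}(\mu^2)\le\Phi(u)^2\le|\mu|^2$. Taking real parts gives

$$\frac1{kd}\sum_{e=(i,i')}\cos\frac{\pi(u_i+u_{i'})}{w}\ \le\ \frac{1+\Phi(u)^2}{2}.$$

Averaging (2) over the arcs, we conclude that

$$\mathrm E[\Psi(u,a)]\ \ge\ \frac{1-\Phi(u)^2}{8\pi^2}\ \ge\ \frac{1-\pi^2/16}{8\pi^2}\ >\ 0.004.\qquad\square$$

**Proof of Claim 2:** Divide $[0,2w)$ into 2000 intervals of length $\gamma w$. This divides $\mathbb Z_{2w}^k$ into at most $2000^k$ boxes. Put in $V$ one balanced vector from each box that contains one.

The quantity $\mathrm{dist}(a_e,J(v))$ is the minimum of $\mathrm{dist}(a_e-v,U)$ and a number that does not depend on $v$. It is therefore 1-Lipschitz in $v$. Hence $|\Psi(u,a)-\Psi(\hat u,a)|\le2\gamma$ whenever $u$ and $\hat u$ lie in the same box. $\square$

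For fixed $\hat u$ and uniform $a$, the value $\Psi(\hat u,a)$ is an average of $kd$ independent variables in $[0,1]$. By the two claims and Fact 1, the fraction of jammed states is at most

$$2000^k\exp(-2\gamma^2kd)\ \le\ \exp(-\gamma^2kd)\ \le\ 2^{-8kd/C}.$$

Here we used $\ln 2000<8\le\gamma^2C\le\gamma^2d$. ■

The next lemma says that the jammed states, although rare, can be avoided only by making many changes to unselected entries.

**Lemma 2** *Let $W^0,\dots,W^T$ be arrays such that each step changes at most one entry, by $\pm1$. Consider the entries selected by $a(W^0)$. Suppose that each of them has increased by $w$ (modulo $2w$) at time $T$, and that at most $\gamma kw/2$ steps change any other entry. Then $a(W^t)$ is jammed for some $t$.*

**Proof:** Let $u^t_i$ be the net change in the $i$-th selected entry up to time $t$. Then $\Phi(u^0)=1$ and $\Phi(u^T)=-1$. One step changes $\Phi$ by at most $\pi/(kw)\le\pi/2$, so $u^t$ is balanced for some $t$.

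Let $a'$ be the state obtained from $W^0$ by making only those of the first $t$ steps that change selected entries. By (1), $\Psi(u^t,a')=0$. Each omitted step moves the coordinates of the state by a total distance of at most $2d$. Hence

$$\Psi\big(u^t,a(W^t)\big)\ \le\ \frac{\gamma kw}{2}\cdot\frac{2d}{kdw}\ =\ \gamma.\qquad■$$

We now nest the locks. The options selected in the earlier tiers will determine which coordinates the next lock reads. A path can scramble the earlier tiers, so the barrier must account for every possible sequence of earlier selections. To pay for this, each tier is made $C$ times stronger than the one before it.

**Lemma 3** *Let $\ell\ge2$ and $H\ge1$. Let $k_1,\dots,k_H$ be divisors of $\ell$, and let $d_1,\dots,d_H$ be positive multiples of $C$. Suppose that the numbers $s_j\stackrel{\rm def}{=}k_jd_j$ satisfy $s_{j+1}\ge Cs_j$ for all $j<H$. Let $G=4^{d_1+\dots+d_H}$, let $b\ge(6G\ell/k_1)^2$ be an integer, and let $N=\ell Gb$. Then $Q_N$ contains an $\ell$-matching $P$ with an $(H\ell/2000)$-barrier $B$ such that*

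$$|P|\ge 2^{2s_1/C}\,|B|\qquad\text{and}\qquad |P|\ge\exp(-2\ell G/\sqrt b)\cdot2^N.$$

**Proof:** Divide the $N$ coordinates into $\ell G$ *cells* of size $b$. The cells are indexed by tuples $(p,g_1,\dots,g_H)$, where $p\in[\ell]$ is the *row* of the cell and $g_j\in\{0,1\}^{2d_j}$.

Tier $j$ uses the lock with parameters $k_j$, $d_j$ and $w_j\stackrel{\rm def}{=}\ell/k_j$. For this tier we split the rows into $k_j$ *groups* of $w_j$ rows, one group for each vertex of the lock.

An *address of depth $j$* is a sequence $\sigma=(\sigma_1,\dots,\sigma_j)$, where $\sigma_h$ assigns an option in $\{0,1\}^{2d_h}$ to each group of tier $h$. The cell $(p,g_1,\dots,g_H)$ *agrees* with $\sigma$ if, for every $h\le j$, the option that $\sigma_h$ assigns to the group of $p$ is $g_h$. All cells agree with the empty address.

For a string $z$ and an address $\sigma$ of depth $j-1$, we define an input $W^\sigma(z)$ to the lock of tier $j$. Its entry $(i,g)$ is the total weight of $z$, modulo $2w_j$, on the cells that agree with $\sigma$, have their row in the $i$-th group of tier $j$, and have $g_j=g$. The barrier is

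$$B\stackrel{\rm def}{=}\{z:\ a(W^\sigma(z))\text{ is jammed for some address }\sigma\text{ of depth less than }H\}.$$

Each string $x$ has its own address of depth $H$, defined tier by tier. Given $\sigma_{<j}=(\sigma_1,\dots,\sigma_{j-1})$, we let $\sigma_j$ consist of the options selected by the state $a(W^{\sigma_{<j}}(x))$. Exactly one cell in each row agrees with the resulting address. We call these $\ell$ cells *active* for $x$.

Fix a chain partition of $\{0,1\}^b$ as in Fact 2. Call $x$ *admissible* if its restriction to each cell is not the top of its chain. For such $x$, obtain $y(x)$ by moving one step up the chain in every active cell. Let

$$P\stackrel{\rm def}{=}\{(x,y(x)):x\text{ is admissible}\}.$$

Put $\eta\stackrel{\rm def}{=}2\ell G/\sqrt b$, and note that $\eta\le k_1/3$. We verify three claims.

**Claim 3:** *$P$ is an $\ell$-matching, and $|P|\ge\exp(-\eta)\,2^N$.*

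**Claim 4:** *$B$ is an $(H\ell/2000)$-barrier for $P$.*

**Claim 5:** *$|B|\le2\exp(\eta)\,2^{-4s_1/C}\,2^N$.*

**Proof of Claim 3:** The fraction of admissible strings is at least $(1-1/\sqrt b)^{\ell G}\ge\exp(-\eta)$. Let $x$ be admissible, with address $\sigma$, and let $y=y(x)$. Clearly $x<y$ and $|y|=|x|+\ell$.

Each group of tier $j$ contains $w_j$ active cells. So $W^{\sigma_{<j}}(y)$ is obtained from $W^{\sigma_{<j}}(x)$ by adding $w_j$ to each selected entry. By (1), these two arrays have the same state. By induction on $j$, the address of $y$ is also $\sigma$. Thus $y$ determines the active cells of $x$, and stepping down their chains recovers $x$. $\square$

**Proof of Claim 4:** Consider a walk from $x$ to $y(x)$ with at most $H\ell/2000$ steps, and let $\sigma$ be the address of $x$. Say that a step *strays at tier $j$* if it flips a coordinate in a cell that agrees with $\sigma_{<j}$ but not with $(\sigma_1,\dots,\sigma_j)$.

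A step strays at no more than one tier. So there is a tier $j$ at which at most $\ell/2000=\gamma k_jw_j/2$ steps stray.

Keep $\sigma_{<j}$ fixed, and follow the array $W^{\sigma_{<j}}(z)$ as $z$ moves along the walk. Each step changes at most one entry, by $\pm1$. The steps that change an entry not selected at the start are exactly those that stray at tier $j$. At the end, every selected entry has increased by $w_j$. By Lemma 2, the walk visits $B$. $\square$

**Proof of Claim 5:** Fix an address $\sigma$ of depth $j-1$, and let $z$ be uniform. The entries of $W^\sigma(z)$ depend on disjoint nonempty sets of cells. They are therefore independent, and by Fact 2 each takes any given value with probability at most $(1+2w_j/\sqrt b)/(2w_j)$.

There are at most $k_jG$ entries. So the probability of any array is at most $\exp(2w_jk_jG/\sqrt b)=\exp(\eta)$ times its probability under the uniform distribution. By Lemma 1, the state $a(W^\sigma(z))$ is jammed with probability at most $\exp(\eta)\,2^{-8s_j/C}$.

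The number of addresses of depth $j-1$ is $2^{2(s_1+\dots+s_{j-1})}\le2^{4s_j/C}$. The numbers $4s_j/C$ are strictly increasing integers, and so

$$\frac{|B|}{2^N}\ \le\ \exp(\eta)\sum_{j=1}^H2^{-4s_j/C}\ \le\ 2\exp(\eta)\,2^{-4s_1/C}.\qquad\square$$

Finally, $2\exp(2\eta)\le2^{k_1+1}\le2^{2s_1/C}$, because $\eta\le k_1/3$ and $s_1\ge Ck_1$. Claims 3 and 5 now give $|P|\ge2^{2s_1/C}|B|$. ■

It remains to adjust the dimension and the distance, and to confine the pairs to two levels.

**Lemma 4** *Let $P'$ be an $\ell'$-matching in $Q_N$ with a $T$-barrier $B'$, where $T$ is an integer. Let $\ell\ge\ell'$ and $n\ge N+\ell-\ell'$. Then $Q_n$ contains a leveled $\ell$-matching $P$ with a $T$-barrier $B$ such that*

$$\frac{|B|}{|P|}\ \le\ 2^{\ell-\ell'}(2T+1)\,\frac{|B'|}{|P'|}.$$

**Proof:** Let $h=\ell-\ell'$. Let $P''$ consist of the pairs $(x0^hv,\;y1^hv)$, where $(x,y)\in P'$ and $v\in\{0,1\}^{n-N-h}$. Let $B''=B'\times\{0,1\}^{n-N}$. Projecting a walk onto the first $N$ coordinates does not lengthen it, so $B''$ is a $T$-barrier for $P''$. Also $|B''|/|P''|=2^h|B'|/|P'|$.

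Let $P_r$ be the set of pairs in $P''$ whose lower end has weight $r$. Let $B_r$ be the set of strings in $B''$ whose weight is within $T$ of $r$. Then $B_r$ is a $T$-barrier for each nonempty $P_r$. Since $\sum_r|P_r|=|P''|$ and $\sum_r|B_r|\le(2T+1)|B''|$, some nonempty $P_r$ satisfies the required bound. ■

**Theorem 1** *There is an absolute constant $A\ge4$ such that the following holds for all integers $K\ge1$, $\ell\ge2$ and $n\ge A^K\ell$. The hypercube $Q_n$ contains a leveled $\ell$-matching $P$ with a $K\ell$-barrier $B$ such that*

$$|P|\ \ge\ \tfrac12\,(n/\ell)^{\ell/A^K}\,|B|.$$

*In particular, every routing of $P$ of stretch $K$ has vertex congestion at least $\frac12(n/\ell)^{\ell/A^K}$.*

**Proof:** Let $H=4000K$, $\Lambda=C^H$ and $\nu=\log(n/\ell)$. Note that $\Lambda\ge100K$. Take $A=(C^6\,2^{6C})^{4000}$, so that $A^K=\Lambda^6\,2^{6CH}$. It suffices to obtain $|P|/|B|\ge\frac12\,2^{\ell\nu/\Lambda^6}$.

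We always apply Lemma 3 with the smallest permitted $b$, and Lemma 4 with $T=K\ell$. The products $k_jd_j$ can be made to grow through either factor, and we choose according to the parameters.

*Case 1: $\nu\ge\Lambda^3$.* Let $t=\lfloor\nu/(13\Lambda)\rfloor$, so that $t\ge\nu/\Lambda^2\ge3K$. Apply Lemma 3 with $k_j=\ell$ and $d_j=tC^j$. Since $\sum_jd_j\le2t\Lambda$, we have

$$N=36\,\ell\,G^3\le36\,\ell\,2^{12t\Lambda}\le\ell\,2^{13t\Lambda}\le n.$$

The lemma gives a $2K\ell$-barrier that is smaller than its matching by a factor of at least $2^{2\ell t}$. Lemma 4 loses a factor of $2K\ell+1\le\ell t\le2^{\ell t}$. We are left with $|P|/|B|\ge2^{\ell t}\ge2^{\ell\nu/\Lambda^2}$.

*Case 2: $\nu<\Lambda^3$ and $\ell\ge\Lambda^3$.* Let $k=\lfloor\ell/\Lambda\rfloor\ge\Lambda^2$ and $\ell'=k\Lambda\ge\ell/2$. Apply Lemma 3 with $\ell'$ in place of $\ell$, and with $k_j=kC^j$ and $d_j=C$. Then

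$$N=36\,\ell'\,(\Lambda/C)^2\,2^{6CH}\le\ell'A^K,$$

and so $N+\ell-\ell'\le\ell A^K\le n$. The barrier meets all the relevant walks of length at most $2K\ell'$, which is at least $K\ell$. It is smaller than its matching by a factor of at least $2^{2kC}$.

We have $\ell-\ell'<\Lambda\le k$ and $2K\ell+1\le6K\Lambda k\le k^2\le2^{2k}$. So Lemma 4 loses a factor of at most $2^{3k}$, and

$$|P|/|B|\ \ge\ 2^{(2C-3)k}\ \ge\ 2^{\ell/\Lambda}\ \ge\ 2^{\ell\nu/\Lambda^4}.$$

*Case 3: $\nu<\Lambda^3$ and $\ell<\Lambda^3$.* Here the required ratio is at most 1. We take a single pair, with its lower end as the barrier. ■

**Corollary 1** *For all integers $K\ge1$ and $n\ge2A^K$, there is a leveled matching in $Q_n$ for which every routing of stretch $K$ has vertex congestion at least $\frac12\,2^{n/A^{2K}}$ and edge congestion at least $\frac1{2n}\,2^{n/A^{2K}}$. The same bounds hold for some permutation of $\{0,1\}^n$, when each path may be at most $K$ times as long as the distance between its endpoints.*

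**Proof:** Take $\ell=\lfloor n/A^K\rfloor$, so that $\ell\ge n/(2A^K)$ and $n/\ell\ge4$. For the permutation, exchange the two ends of each pair and fix all other strings. ■

For fixed $0<\epsilon<1$ and large $n$, the choice $K=\lfloor\frac\epsilon2\log_An\rfloor$ gives vertex congestion at least $\frac12 2^{n^{1-\epsilon}}$. Similarly, Theorem 1 with $\ell=2$ and $K=\lfloor\frac12\log_A\log n\rfloor$ gives vertex congestion at least $2^{\sqrt{\log n}}$ for large $n$. This establishes the three consequences listed in the introduction.

## 4 Observations Concerning Theorem 1

We first check that, for fixed $K$, the exponent in Theorem 1 has the right order.

**Proposition 1** *Every routing of a leveled $\ell$-matching in $Q_n$ along monotone paths has vertex congestion at most $\binom n{\lfloor\ell/2\rfloor}\le(2en/\ell)^{\ell/2}$.*

**Proof:** A vertex $z$ on one of the paths is $h\le\lfloor\ell/2\rfloor$ levels away from one of the two end levels. The paths through $z$ have distinct endpoints in that level, all at distance $h$ from $z$. ■

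For monotone paths and small $\ell$, a single lock on the complete graph gives a much better exponent. The resulting instances are direct analogues of Kleitman's example: one intermediate level has too few vertices between matched pairs.

**Proposition 2** *Let $\ell\ge2$ and $t\ge1$, let $q=2^{t(\ell-1)}$, and let $n\ge2\ell q$. Then $Q_n$ contains a leveled $\ell$-matching $P$ for which the set*

$$I\stackrel{\rm def}{=}\{z:\ x<z<y\text{ and }|z|=|x|+\lfloor\ell/2\rfloor\text{ for some }(x,y)\in P\}$$

*has size at most $4^\ell\,q^{-\lfloor\ell^2/4\rfloor/(\ell-1)}\,|P|$.*

**Proof:** Padding with zeros, we may assume that $n=2\ell q$. Divide the coordinates into cells of two bits, indexed by $(i,g)$ with $i\in[\ell]$ and $g\in(\mathbb F_2^t)^{[\ell]\setminus\{i\}}$. Let $W_{i,g}(z)$ be the parity of $z$ on the cell $(i,g)$. For each unordered pair of distinct $i,i'\in[\ell]$, let

$$a_{ii'}(z)\stackrel{\rm def}{=}\sum_gW_{i,g}(z)\,g_{i'}+\sum_gW_{i',g}(z)\,g_i\ \in\ \mathbb F_2^t.$$

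As before, this defines a surjective linear map. So for uniform $z$ the vectors $a_{ii'}(z)$ are uniform and independent.

The active cells of $x$ are the $\ell$ cells $(i,g)$ with $g_{i'}=a_{ii'}(x)$ for all $i'\ne i$. Call $x$ admissible if the second bit of every active cell is 0. The second bits are independent of the parities, so a $2^{-\ell}$ fraction of the strings are admissible.

Match each admissible $x$ with the string $y$ obtained by changing these $\ell$ bits to 1. This adds $a_{ii'}(x)$ twice to $a_{ii'}$. Hence $y$ has the same active cells as $x$, and the pairs form an $\ell$-matching.

If $z$ is obtained from $x$ by making the change only for the indices $i$ in a set $S$, then $a_{ii'}(z)=0$ for all $i\in S$ and $i'\notin S$. The fraction of strings with this property for some $S$ of size $\lfloor\ell/2\rfloor$ is at most $2^\ell\,2^{-t\lfloor\ell^2/4\rfloor}$.

Finally, split the matching according to $|x|$. The parts have disjoint sets $I$, so one of the parts satisfies the bound. ■

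For fixed $\ell$, then, monotone paths that respect the matching can require vertex congestion $\Omega(n^{\lfloor\ell^2/4\rfloor/(\ell-1)})$. By Proposition 1, the worst case is exactly $\Theta(n)$ for $\ell=2$, which is the setting of Kleitman's example, and also for $\ell=3$.

The instances of [1] have $\Omega(2^n)$ pairs, which is more than two levels can hold. Lemma 3 also yields instances of this density. Fix $K$, and use the parameters of Case 2 with $\ell=k\Lambda$ and $k\to\infty$, but take $b=(6G\ell)^2$. Then $G$ is a constant, $N=\Theta(\ell^3)$, and $|P|\ge\exp(-1/3)\,2^N$. Keep the pairs for which $\lfloor|x|/\ell\rfloor$ has the more common parity, so that no string is both a lower end and an upper end. For infinitely many $N$ this gives $\Omega(2^N)$ disjoint pairs, of which only a $2^{-\Omega(N^{1/3})}$ fraction can be joined by edge-disjoint paths of stretch $K$.

We have not shown that the dependence on $K$ in Theorem 1 is optimal. In particular, we leave open whether stretch $O(\log n)$ always suffices for polynomial congestion.

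## References

[1] J. Briët, S. Chakraborty, D. García-Soriano, and A. Matsliah. Monotonicity testing and shortest-path routing on the cube. *Combinatorica*, 32, 2012.

[2] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde*, 23, 1951.

[3] D. Chakrabarty and C. Seshadhri. Directed hypercube routing, a generalized Lehman-Ron theorem, and monotonicity testing. In *Proc. of ITCS*, 2025. arXiv:2409.02206.

[4] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[6] O. Goldreich, S. Goldwasser, and D. Ron. A note on testing monotonicity. Manuscript, October 1997 (revised April 1998).

[7] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

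[8] E. Lehman and D. Ron. On disjoint chains of subsets. *Journal of Combinatorial Theory, Series A*, 94, 2001.

[9] A. Lubiw. Counterexample to a conjecture of Szymanski on hypercube routing. *Information Processing Letters*, 35, 1990.

[10] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *Proc. of the 13th ACM Symp. on Theory of Computing*, 1981.
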